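# Optimal Rates of Information Loss for Adaptive-Liquidity Markets with Restricted Information Incorporation

Claude

*Autonomous unpublished manuscript*

In the framework of Li and Wortman Vaughan [2013], a market maker pays for growing liquidity with a bid-ask spread, and this spread conceals part of what traders believe. Abernethy et al. [2014] showed that the spread cannot vanish if the market also has bounded loss, no arbitrage, and *information incorporation*, the requirement that buying a bundle never makes it cheaper. We show that the spread can vanish if this requirement is waived only for purchases that cannot be profitable in any outcome. Under this restricted axiom, we find the exact rate for path-independent, buy-only markets. In a complete market with $n$ outcomes, the best possible spread at volume $V$ has order $V^{-1/n}$. If liquidity must grow like $V^\beta$ at all states, the best exponent is $1/(n-2+\max\{2,1/(1-\beta)\})$. The same rates hold for complex markets with finitely many outcomes whose securities sum to a riskless bundle, with $n$ the dimension of the space of tradable payoffs. The upper bounds come from an explicit family of market makers, and the lower bounds assume no convexity, symmetry, or homogeneity.

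Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Prediction markets, adaptive liquidity, bid-ask spread, lower bounds

## 1. INTRODUCTION

Consider a market on a three-way election, with one security per candidate that pays \$1 if that candidate wins. If the securities are offered at 50, 35, and 20 cents, a risk-neutral trader who gives the third candidate a 15% chance may have no reason to trade. The same is true of a trader who gives that candidate a 20% chance. The five cents by which the prices exceed a dollar limit what an observer can learn. They also generate the revenue with which an automated market maker can deepen the market as it becomes more active. A designer would like this excess to shrink as the volume of trade grows.

Li and Wortman Vaughan [2013] studied markets of this kind through six axioms: path independence, existence of instantaneous prices, information incorporation, bounded loss, no arbitrage, and liquidity adaptation. They called the excess of the price sum over one the *1-norm information loss*, and showed how to hold it below any fixed positive threshold. Under their axioms it cannot tend to zero. Indeed, Abernethy et al. [2014] proved that a shrinking spread is incompatible with the combination of increasing liquidity, bounded loss, no arbitrage, and information incorporation.

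For the markets of Li and Wortman Vaughan, the obstruction is easy to locate. The bundle holding one share of each candidate costs \$1.05. Information incorporation says that if someone buys this bundle repeatedly, its price must never drop. But the bundle pays exactly \$1, so the obstruction concerns trades that nobody would choose to make.

We therefore keep the other five axioms and impose information incorporation whenever at least one of the two purchases being compared could be profitable in some outcome. We call this *restricted information incorporation*. Under it, we determine how far information loss can be reduced. Let $V$ denote volume and, for now, let $n$ be the number of outcomes of a complete market.

- First, we construct markets whose information loss is $O(V^{-1/n})$ and whose liquidity is at least of order $\sqrt V$ at every state. For parameters $A\ge 2L>0$, the cost function $C(\mathbf q)$ solves
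$$\prod_{i=1}^n (L+C-q_i)=L^n(1+C/A)^{n-1}. \tag{1}$$
The market maker loses at most $L$. Although $C$ is not convex, each trader still chooses from a convex set of payoffs, allowing free disposal.
- Second, we show that no market satisfying the axioms has information loss $o(V^{-1/n})$. At the optimal rate, halving the information loss takes about $2^n$ times the volume.
- Third, we find the full trade-off with liquidity. Liquidity of order $V^\beta$, for $0<\beta<1$, is compatible with information loss $O(V^{-\alpha})$, for $\alpha>0$, if and only if
$$\frac1\alpha\ \ge\ n-2+\max\Big\{2,\frac1{1-\beta}\Big\}.$$
With linear liquidity, information loss cannot vanish even under the restricted axiom.

We prove the rates for *complex* markets with finitely many outcomes as well, provided that the securities sum to a riskless bundle. The exponents depend only on the dimension of the polytope of beliefs.

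The closest constructions are those of Othman and Sandholm [2012] and Abernethy et al. [2014], which already combine growing liquidity with vanishing spreads. The latter work proposes a substitute for information incorporation stated in terms of center prices. Our condition constrains the amounts that traders actually pay, and it is strong enough to force a rate. To our knowledge, neither its feasibility nor the resulting rates were known.

Section 2 describes the setting and earlier work. Section 3 states the axioms and the main theorem. Section 4 gives the construction, and Section 5 proves the lower bounds.

## 2. BACKGROUND AND RELATED WORK

### 2.1. Buy-Only Markets

There are finitely many outcomes and $N$ securities. In each outcome, the vector of security payoffs lies in the probability simplex $\Delta_N$, so the bundle $\mathbf 1$ always pays \$1. After rescaling, this covers any finite market with nonnegative payoffs in which each security is offered along with its complement. We assume that no security is worthless in every outcome.

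Let $\mathbb M\subseteq\Delta_N$ be the convex hull of the payoff vectors. Its points are the possible vectors of expected payoffs, and we call them *beliefs*. Define
$$n=\dim\mathbb M+1,$$
and assume $n\ge2$. A *complete* market has $N=n$ and $\mathbb M=\Delta_n$. A market on $k$ logically independent events and their complements has $n=k+1$. For $\mathbf r\in\mathbb R^N$, let
$$\operatorname{hi}(\mathbf r)=\max_{\boldsymbol\mu\in\mathbb M}\boldsymbol\mu\cdot\mathbf r,\qquad \operatorname{lo}(\mathbf r)=\min_{\boldsymbol\mu\in\mathbb M}\boldsymbol\mu\cdot\mathbf r$$
be its largest and smallest payoffs.

Following Li and Wortman Vaughan [2013], all our markets are *buy-only* and *path independent*. A market is thus a cost function $C:\mathbb R^N_+\to\mathbb R$, normalized so that $C(\mathbf 0)=0$. At state $\mathbf q$, a bundle $\mathbf r\succeq\mathbf 0$ costs $C(\mathbf q+\mathbf r)-C(\mathbf q)$. We write $\|\cdot\|$ for the maximum norm and measure volume by $V=V(\mathbf q)=1+\|\mathbf q\|$.

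Throughout, $c$ and $K$ denote positive constants that may depend on $\mathbb M$ and on the market, and may change from line to line. For example, $c\|\mathbf q\|\le\operatorname{hi}(\mathbf q)\le\|\mathbf q\|$ for all $\mathbf q\succeq\mathbf0$.

### 2.2. Information Loss

Let $\mathbf p(\mathbf q)=\nabla C(\mathbf q)$ be the vector of instantaneous prices. The *belief set* and the *information loss* at $\mathbf q$ are
$$B(\mathbf q)=\{\boldsymbol\mu\in\mathbb M:\boldsymbol\mu\preceq\mathbf p(\mathbf q)\},\qquad s(\mathbf q)=\mathbf 1\cdot\mathbf p(\mathbf q)-1.$$
Any two points of $B(\mathbf q)$ are within $2s(\mathbf q)$ of each other in the 1-norm. A trader can in effect sell security $j$ for $p_j-s$ by buying all the others, so $s$ is also the bid-ask spread. Asymptotic upper bounds on $s$ are understood to hold uniformly over states as $V\to\infty$.

### 2.3. Earlier Approaches

The convex cost functions of Abernethy et al. [2013] have no instantaneous spread, and their liquidity is set in advance. Othman et al. [2010] and Othman and Sandholm [2011] obtained linearly growing liquidity from homogeneous cost functions, whose spread is constant along rays. The markets of Li and Wortman Vaughan [2013] approach homogeneous ones at large volume.

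Our construction builds on two earlier ideas. The left side of Equation 1 comes from the logarithmic-utility market maker of Chen and Pennock [2007], now familiar as the constant product rule. Raising a market maker's target utility as trade accumulates is due to Othman and Sandholm [2012], whose markets belong to the volume-parameterized framework of Abernethy et al. [2014]. We tie the target to the money collected, with an exponent that turns out to be critical.

More recently, Nueve et al. [2026] selected liquidity by online learning, charging fees for changes of regime. Cotton [2026] studied nonconvex cost functions that give up information incorporation while remaining free of arbitrage.

## 3. THE AXIOMS AND THE OPTIMAL RATE

### 3.1. Restricting Information Incorporation

Path independence is built into the model. The next four properties are those of Li and Wortman Vaughan, written for a general $\mathbb M$. All states and bundles range over $\mathbb R^N_+$.

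**PROPERTY 1 (EXISTENCE OF INSTANTANEOUS PRICES).** *$C$ is differentiable on $\mathbb R^N_+$.*

**PROPERTY 2 (BOUNDED LOSS).** *For some $L$, $C(\mathbf q)\ge\operatorname{hi}(\mathbf q)-L$ for all $\mathbf q$.*

**PROPERTY 3 (NO ARBITRAGE).** *$C(\mathbf q+\mathbf r)-C(\mathbf q)\ge\operatorname{lo}(\mathbf r)$ for all $\mathbf q,\mathbf r$.*

**PROPERTY 4 (LIQUIDITY ADAPTATION).** *For each $\mathbf r$, $\mathbf p(\mathbf q+\mathbf r)-\mathbf p(\mathbf q)\to\mathbf 0$ as $V(\mathbf q)\to\infty$.*

No Arbitrage implies that $C$ is nondecreasing and that $\mathbf p(\mathbf q)\cdot\mathbf r\ge\operatorname{lo}(\mathbf r)\ge0$. Our one change to the axioms is the second term of the minimum below.

**PROPERTY 5 (RESTRICTED INFORMATION INCORPORATION).** *For all $\mathbf q,\mathbf r$,*
$$C(\mathbf q+2\mathbf r)-C(\mathbf q+\mathbf r)\ \ge\ \min\{C(\mathbf q+\mathbf r)-C(\mathbf q),\ \operatorname{hi}(\mathbf r)\}.$$

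The second copy of a bundle may be cheaper than the first only if both cost at least as much as the bundle could ever pay. In particular, a risk-neutral trader who declines a bundle still declines it after someone else has bought it.

We call a market *admissible* if it satisfies Properties 1–5. The next lemma plays the role that the tangent inequalities play for a convex function.

**LEMMA 3.1.** *Assume Properties 1 and 5. If $\mathbf 0\preceq\mathbf z\preceq\mathbf q$ and $\mathbf r=\mathbf q-\mathbf z$, then*
$$C(\mathbf q)-C(\mathbf z)\ge\min\{\mathbf p(\mathbf z)\cdot\mathbf r,\ \operatorname{hi}(\mathbf r)\}, \tag{2}$$
$$\mathbf p(\mathbf q)\cdot\mathbf r\ge\min\{C(\mathbf q)-C(\mathbf z),\ \operatorname{hi}(\mathbf r)\}. \tag{3}$$

PROOF. Let $\varphi(t)=C(\mathbf z+t\mathbf r)$ and $D_h(t)=\min\{(\varphi(t+h)-\varphi(t))/h,\operatorname{hi}(\mathbf r)\}$. Property 5, applied to the bundle $h\mathbf r$, gives $D_h(t+h)\ge D_h(t)$. For $t<t'$, take $h=(t'-t)/j$, iterate $j$ times, and let $j\to\infty$. This shows that $\min\{\varphi'(t),\operatorname{hi}(\mathbf r)\}$ is nondecreasing in $t$. By the mean value theorem, $C(\mathbf q)-C(\mathbf z)=\varphi'(\tau)$ for some $\tau\in(0,1)$. Comparing $\tau$ with $0$ and with $1$ gives the two inequalities. $\square$

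By Equation 2, a risk-neutral trader whose belief lies in $B(\mathbf q)$ has no profitable purchase of any size. Any other trader profits from a small purchase of some security. The belief set therefore keeps its meaning under the restricted axiom.

### 3.2. The Main Theorem

For $\beta\in(0,1]$, say that a market has *liquidity of order $V^\beta$* if
$$\|\mathbf p(\mathbf q+\mathbf r)-\mathbf p(\mathbf q)\|_1\le K\|\mathbf r\|\,V(\mathbf q)^{-\beta}$$
for all bundles $\mathbf r$ and all states $\mathbf q$ of sufficiently large volume. This is a lower bound on liquidity, and it implies Property 4. Define
$$\alpha^*(\beta)=\frac{1}{n-2+\max\{2,\,1/(1-\beta)\}},\qquad \alpha^*(1)=0.$$

**THEOREM 3.2.** *Fix $\mathbb M$ as in Section 2.1 and $\beta\in(0,1]$.*

*(a) For all $L,\epsilon>0$ there is an admissible market with worst-case loss at most $L$, liquidity of order $V^\beta$, and information loss that is at most $\epsilon$ everywhere and is $O(V^{-\alpha^*(\beta)})$.*

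*(b) No admissible market has information loss $o(V^{-1/n})$. No admissible market with liquidity of order $V^\beta$ has information loss $o(V^{-\alpha^*(\beta)})$.*

Part (a) follows from Theorem 4.1 and part (b) from Theorem 5.1.

## 4. MARKETS WITH VANISHING INFORMATION LOSS

### 4.1. The Construction

A market maker that starts with $L$ dollars holds the *reserve* $\mathbf w=(L+C(\mathbf q))\mathbf 1-\mathbf q$. The payoff of $\mathbf w$ in an outcome is the cash that remains after settlement. We will keep $\mathbf w$ in the open cone $\mathbb W=\{\mathbf w:\operatorname{lo}(\mathbf w)>0\}$ and require a certain mean of its payoffs to grow with the money collected.

Let $\mathcal V$ be the set of vertices of $\mathbb M$, and let $m=|\mathcal V|\ge n$. With $\boldsymbol\mu$ uniformly distributed on $\mathbb M$, define on $\mathbb W$
$$G(\mathbf w)=\big(\mathbb E\,(\boldsymbol\mu\cdot\mathbf w)^{-n}\big)^{-1/n},\qquad H(\mathbf w)=\Big(\frac1m\sum_{\mathbf v\in\mathcal V}(\mathbf v\cdot\mathbf w)^{-1}\Big)^{-1}.$$
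Fix $\alpha\in[0,1/n]$ and $A\ge2L>0$, and let
$$\Phi=G^{n\alpha}H^{1-n\alpha},\qquad \ell(x)=L(1+x/A)^{1-\alpha}.$$
We define $C(\mathbf q)$ to be the number $x\ge0$ satisfying
$$(L+x)\mathbf 1-\mathbf q\in\mathbb W,\qquad \Phi\big((L+x)\mathbf 1-\mathbf q\big)=\ell(x). \tag{4}$$

**THEOREM 4.1.** *Equation 4 defines an admissible market with worst-case loss at most $L$. Its information loss satisfies*
$$s(\mathbf q)\le\frac{2L}{A}\big(1+C(\mathbf q)/A\big)^{-\alpha}=O(V^{-\alpha}),$$
*and it has liquidity of order $V^\beta$ for $\beta=\dfrac{1-(n-1)\alpha}{1-(n-2)\alpha}$.*

As $\alpha$ decreases from $1/n$ to $0$, this $\beta$ increases from $1/2$ to $1$, and $\alpha=\alpha^*(\beta)$. Taking $A$ large proves Theorem 3.2(a). For $\beta<1/2$, use the market with $\alpha=1/n$.

We will use the standard identity
$$\mathbb E(\boldsymbol\lambda\cdot\mathbf a)^{-n}=\frac1{a_1\cdots a_n}\qquad(\boldsymbol\lambda\text{ uniform on }\Delta_n,\ \text{all }a_i>0), \tag{5}$$
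obtained by integrating $e^{-\mathbf a\cdot\mathbf x}$ over $\mathbb R^n_+$ with $\mathbf x=t\boldsymbol\lambda$. It shows that in a complete market $G$ is the geometric mean, so that Equation 4 with $\alpha=1/n$ is Equation 1.

### 4.2. The Geometry of the Reserve

Power means of negative order are concave, and so are weighted geometric means of positive concave functions. Hence $\Phi$ is concave. It is also smooth, homogeneous of degree one, and nondecreasing in the payoffs, with $\Phi(\mathbf 1)=1$. Let
$$\mathbf g=\nabla\log\Phi(\mathbf w)=n\alpha\,\frac{\mathbb E[\boldsymbol\mu\,(\boldsymbol\mu\cdot\mathbf w)^{-n-1}]}{\mathbb E[(\boldsymbol\mu\cdot\mathbf w)^{-n}]}+(1-n\alpha)\frac{\sum_{\mathbf v}\mathbf v\,(\mathbf v\cdot\mathbf w)^{-2}}{\sum_{\mathbf v}(\mathbf v\cdot\mathbf w)^{-1}}. \tag{6}$$
Then $\boldsymbol\pi=\mathbf g/(\mathbf 1\cdot\mathbf g)$ lies in $\mathbb M$. Homogeneity and concavity give
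$$\mathbf g\cdot\mathbf w=1,\qquad \Phi(\mathbf w)\,(\mathbf 1\cdot\mathbf g)\ge\Phi(\mathbf 1)=1. \tag{7}$$

Let $w_{(1)}\le w_{(2)}$ be the two smallest of the $m$ numbers $\mathbf v\cdot\mathbf w$, attained at distinct vertices $\mathbf v_1$ and $\mathbf v_2$.

**LEMMA 4.2.** *On $\mathbb W$, the following hold.*

*(a) $\Phi(\mathbf w)\le K\,w_{(1)}^{1-(n-1)\alpha}\,w_{(2)}^{\alpha}\,\operatorname{hi}(\mathbf w)^{(n-2)\alpha}$.*

*(b) $\mathbf 1\cdot\mathbf g\ge1/(m\,w_{(1)})$.*

*(c) For each $\boldsymbol\mu_0$ in the relative interior of $\mathbb M$ and each $a>0$, the function $\Phi^{1/(1-\alpha)}$ is concave on $\{\mathbf w\in\mathbb W:\boldsymbol\mu_0\cdot\mathbf w=a\}$.*

Part (c) is the reason the construction works. For $\alpha>0$, the function $\Phi^{1/(1-\alpha)}$ grows faster than linearly along rays, which lets the spread shrink. Yet it is concave in the directions to which some trader is indifferent.

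Up to normalization, $-n\log G$ is the universal barrier of the cone of positive payoffs [Nesterov and Nemirovskii 1994; Güler 1996]. The computation in (c) is a form of a classical concavity property of the volume of polar bodies.

PROOF. (a) Extend $\mathbf v_1,\mathbf v_2$ to $n$ affinely independent vertices. Restrict the expectation defining $G$ to the simplex they span and apply Equation 5. There are finitely many such simplices, so $G^n\le Kw_{(1)}w_{(2)}\operatorname{hi}(\mathbf w)^{n-2}$. Combine this with $H\le mw_{(1)}$.

(b) For $t\ge0$, the substitution $\boldsymbol\mu=\mathbf v_1+(w_{(1)}+t)\mathbf x$ in dimension $n-1$ gives
$$(w_{(1)}+t)\int_{\mathbb M}(\boldsymbol\mu\cdot\mathbf w+t)^{-n}\,d\boldsymbol\mu=\int_{(\mathbb M-\mathbf v_1)/(w_{(1)}+t)}(1+\mathbf x\cdot\mathbf w)^{-n}\,d\mathbf x.$$
The domain on the right shrinks as $t$ grows. Thus $(w_{(1)}+t)\,G(\mathbf w+t\mathbf 1)^{-n}$ is nonincreasing, and
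$$\mathbf 1\cdot\nabla\log G\ge\frac1{nw_{(1)}}\ge\frac1{mw_{(1)}}.$$
Also $\mathbf 1\cdot\nabla\log H=\sum_{\mathbf v}(\mathbf v\cdot\mathbf w)^{-2}/\sum_{\mathbf v}(\mathbf v\cdot\mathbf w)^{-1}\ge1/(mw_{(1)})$. The quantity $\mathbf 1\cdot\mathbf g$ is a weighted average of these two.

(c) Let $d=n-1$. Use polar coordinates about $\boldsymbol\mu_0$ in the affine hull of $\mathbb M$. For a unit direction $\boldsymbol\theta$, let $\boldsymbol\mu_{\boldsymbol\theta}=\boldsymbol\mu_0+\rho_{\boldsymbol\theta}\boldsymbol\theta$ be the boundary point in that direction. When $\boldsymbol\mu_0\cdot\mathbf w=a$,
$$\int_0^{\rho_{\boldsymbol\theta}}\frac{t^{d-1}\,dt}{(a+t\,\boldsymbol\theta\cdot\mathbf w)^{d+1}}=\frac{\rho_{\boldsymbol\theta}^{\,d}}{ad}\,(\boldsymbol\mu_{\boldsymbol\theta}\cdot\mathbf w)^{-d}.$$
Integrate over $\boldsymbol\theta$. On this hyperplane, $G^{n/d}$ is a constant multiple of a weighted power mean of order $-d$ of the linear functions $\boldsymbol\mu_{\boldsymbol\theta}\cdot\mathbf w$. It is therefore concave there. Finally,
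$$\Phi^{1/(1-\alpha)}=\big(G^{n/d}\big)^{d\alpha/(1-\alpha)}\,H^{(1-n\alpha)/(1-\alpha)},$$
and the two outer exponents are nonnegative and sum to one. $\square$

### 4.3. Verifying the Axioms and Rates

PROOF OF THEOREM 4.1. We take the claims in turn.

*Existence and Bounded Loss.* Consider $\Phi((L+x)\mathbf 1-\mathbf q)-\ell(x)$ on the interval where $x\ge0$ and $x>\operatorname{hi}(\mathbf q)-L$. We have $\ell'\le L/A\le1/2$, so by Equation 7 this function has derivative at least $1/2$.

If $\operatorname{hi}(\mathbf q)<L$, its value at $x=0$ is at most $\Phi(L\mathbf 1)-L=0$. Otherwise, Lemma 4.2(a) shows that it has a negative limit at the left endpoint. In either case it has exactly one zero, which depends smoothly on $\mathbf q$ by the implicit function theorem. Moreover, $C(\mathbf 0)=0$ and $C(\mathbf q)>\operatorname{hi}(\mathbf q)-L$.

For the rest of the proof, let $\mathbf w$ be the reserve at $\mathbf q$ and let $Z=A+C(\mathbf q)$. Then
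$$Z\ge L+\operatorname{hi}(\mathbf q)\ge cV,\qquad w_{(2)}\le\operatorname{hi}(\mathbf w)\le Z. \tag{8}$$

*No Arbitrage and information loss.* Let $\gamma=\ell'(C)/\ell(C)=(1-\alpha)/Z$. By Equation 7, $\gamma\le\ell'(C)(\mathbf 1\cdot\mathbf g)\le(\mathbf 1\cdot\mathbf g)/2$. Differentiating the logarithm of Equation 4 gives
$$\mathbf p=\frac{\mathbf g}{\mathbf 1\cdot\mathbf g-\gamma}=(1+s)\boldsymbol\pi,\qquad 0<s\le\frac{2\gamma}{\mathbf 1\cdot\mathbf g}\le2\ell'(C)\le1. \tag{9}$$
Together with Equation 8, this is the stated bound on $s$. For $\mathbf r\succeq\mathbf 0$ we have $\mathbf p\cdot\mathbf r\ge\boldsymbol\pi\cdot\mathbf r\ge\operatorname{lo}(\mathbf r)$. Integrating along a purchase gives No Arbitrage.

*Restricted Information Incorporation.* Fix $\boldsymbol\mu$ in the relative interior of $\mathbb M$. We claim that $C(\mathbf q)-\boldsymbol\mu\cdot\mathbf q$ is quasiconvex, meaning that its sublevel sets are convex.

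Given a level $a$, put $x=a+\boldsymbol\mu\cdot\mathbf q$ and $\mathbf w'=(L+x)\mathbf 1-\mathbf q$. By the monotonicity in $x$ shown above, $C(\mathbf q)\le x$ holds if and only if
$$x\ge0,\qquad\mathbf w'\in\mathbb W,\qquad\Phi(\mathbf w')^{1/(1-\alpha)}\ge L^{1/(1-\alpha)}(1+x/A).$$
Both $x$ and $\mathbf w'$ are affine in $\mathbf q$, and $\boldsymbol\mu\cdot\mathbf w'=L+a$ is constant. By Lemma 4.2(c), these conditions define a convex set, which is empty if $L+a\le0$. This proves the claim.

Now suppose that two consecutive purchases of $\mathbf r$ from state $\mathbf q$ cost $P_1$ and $P_2$, with $P_2<\min\{P_1,\operatorname{hi}(\mathbf r)\}$. Since $P_2\ge\operatorname{lo}(\mathbf r)$, some $\boldsymbol\mu$ in the relative interior has $P_2<\boldsymbol\mu\cdot\mathbf r<P_1$. The function $\mathbf z\mapsto C(\mathbf z)-\boldsymbol\mu\cdot\mathbf z$ is then strictly larger at $\mathbf q+\mathbf r$ than at both $\mathbf q$ and $\mathbf q+2\mathbf r$. This contradicts quasiconvexity.

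*Liquidity.* By Equations 4 and 8 and Lemma 4.2(a), $Z^{1-\alpha}\le Kw_{(2)}^{1-(n-2)\alpha}Z^{(n-2)\alpha}$. Hence
$$w_{(2)}\ge cZ^\beta\ge cV^\beta. \tag{10}$$
We show that prices move at rate $O(1/w_{(2)})$.

Equation 7 and Lemma 4.2(b) give $\boldsymbol\pi\cdot\mathbf w=1/(\mathbf 1\cdot\mathbf g)\le mw_{(1)}$. When $\boldsymbol\pi$ is written as a mixture of vertices, those other than $\mathbf v_1$ therefore have total weight at most $mw_{(1)}/w_{(2)}$. Using Equations 8 and 9 as well, we get
$$\|\boldsymbol\pi-\mathbf v_1\|_1\le\frac{2mw_{(1)}}{w_{(2)}},\qquad s\le\frac{2mw_{(1)}}{Z}\le\frac{2mw_{(1)}}{w_{(2)}}. \tag{11}$$

Let a dot denote the derivative along a bundle $\mathbf r$ with $\|\mathbf r\|\le1$, and put $\zeta=4m/w_{(2)}$. For each vertex $\mathbf v$, we have $\mathbf v\cdot\dot{\mathbf w}=(\mathbf p-\mathbf v)\cdot\mathbf r$. For $\mathbf v=\mathbf v_1$, Equation 11 bounds its absolute value by $\zeta w_{(1)}$. For any other vertex, its absolute value is at most $3\le\zeta\,\mathbf v\cdot\mathbf w$. Taking mixtures,
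$$|\boldsymbol\mu\cdot\dot{\mathbf w}|\le\zeta\,\boldsymbol\mu\cdot\mathbf w\qquad\text{for all }\boldsymbol\mu\in\mathbb M.$$

Differentiating Equation 6 now gives $|\dot g_j|\le(2n+1)\zeta g_j$ for every $j$. Also $|\dot\gamma|\le2\gamma/Z\le\zeta\gamma$. Since $\gamma\le(\mathbf 1\cdot\mathbf g)/2$, the denominator of $\mathbf p$ in Equation 9 has logarithmic derivative at most $3(2n+1)\zeta$ in absolute value. Thus $|\dot p_j|\le4(2n+1)\zeta p_j$, and Equation 10 gives $\|\dot{\mathbf p}\|_1\le KV^{-\beta}$. Volume does not decrease during a purchase, so integrating completes the proof. $\square$

### 4.4. Trader Choice and Profit

The next proposition shows that the payoffs available to a trader form a convex set under free disposal, just as they do with a convex cost function. It also gives a profit guarantee in terms of disagreement, in the spirit of Section 5 of Li and Wortman Vaughan [2013].

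**PROPOSITION 4.3.** *In the market of Theorem 4.1, the following hold at every state $\mathbf q$.*

*(a) For any two purchases and any convex combination of their net payoffs, some single purchase has a net payoff at least that large in every outcome.*

*(b) If the market closes at $\mathbf q$, the market maker's profit is at least $c\,V^\beta\min_{\mathbf v\in\mathcal V}\|\boldsymbol\pi-\mathbf v\|_1-L$ in every outcome, where $\boldsymbol\pi=\mathbf p/(\mathbf 1\cdot\mathbf p)$.*

PROOF. (a) If one purchase is at least as good as the other in every outcome, choose it. Otherwise the difference of their net payoffs takes both signs on $\mathbb M$, so it vanishes at some $\boldsymbol\mu$ in the relative interior. The quasiconvex function $C(\mathbf z)-\boldsymbol\mu\cdot\mathbf z$ then takes the same value at the two resulting states. It follows that a mixture of the bundles costs at most the same mixture of their costs.

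(b) The smallest profit is $w_{(1)}-L$. Apply Equations 10 and 11. $\square$

## 5. LOWER BOUNDS ON INFORMATION LOSS

**THEOREM 5.1.** *Consider an admissible market with information loss $O(V^{-\delta})$ for some $\delta\in[0,1)$.*

*(a) If $\delta>0$, then $s(t\mathbf 1)\ge c\,t^{-1/n}$ for all large $t$.*

*(b) If the market has liquidity of order $V^\beta$, then $s(t\mathbf 1)\ge c\,t^{-1/\nu}$ for all large $t$, where $\nu=n-2+1/(1-\beta)$. When $\beta=1$, read $1/\nu=0$.*

This implies Theorem 3.2(b). To rule out $o(V^{-1/n})$, use part (a) with $\delta=1/n$. For $\beta>1/2$, use part (b) with $\delta=0$.

The proof begins at states where trade has narrowed the contest to one edge of $\mathbb M$. There, liquidity forces the market maker to build up a surplus, and hence to charge a markup. We then restore the remaining dimensions one at a time. At each step, Property 5 carries a markup on a face to a smaller markup on the next larger face.

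### 5.1. A Chain of Faces

Choose faces $F_2\subset F_3\subset\dots\subset F_n=\mathbb M$ with $\dim F_k=k-1$. For $2\le k<n$, choose a vector $\mathbf x_k$ whose payoff is minimized exactly on $F_k$. After adding a multiple of $\mathbf 1$ and rescaling, we may assume $\mathbf 0\preceq\mathbf x_k\preceq\mathbf 1/(2n)$. Define
$$\mathbf u_k=\mathbf 1-\sum_{j=k}^{n-1}\mathbf x_j,\qquad h_k=\operatorname{hi}(\mathbf u_k),\qquad f_k(t)=C(t\mathbf u_k)-th_k.$$
Then $\mathbf 1/2\preceq\mathbf u_k\preceq\mathbf 1$, the payoff of $\mathbf u_k$ is maximized exactly on $F_k$, and $h_{k+1}=h_k+\operatorname{lo}(\mathbf x_k)$.

The number $f_k(t)\ge-L$ is the market maker's worst-case profit at $t\mathbf u_k$. Its derivative $f_k'(t)=\mathbf p(t\mathbf u_k)\cdot\mathbf u_k-h_k$ is the markup on $\mathbf u_k$. In particular, $f_n'(t)=s(t\mathbf 1)$.

We also split each $\mathbf u_k$ into two opposing bets,
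$$\mathbf y_k^\pm=\mathbf u_k/2\pm\boldsymbol\xi_k.$$
Here $\boldsymbol\xi_k$ is a vector whose payoff ranges over exactly $[-\eta_k,\eta_k]$ on $F_k$, for some $\eta_k>0$. Such a vector exists because $F_k$ has positive dimension. At vertices outside $F_k$, the payoff of $\mathbf u_k$ is strictly below $h_k$. By scaling $\boldsymbol\xi_k$ down, we can therefore arrange that
$$\mathbf 0\preceq\mathbf y_k^\pm\preceq\mathbf u_k,\qquad\operatorname{hi}(\mathbf y^\pm_k)=h_k/2+\eta_k.$$
Each bet takes both of the values $h_k/2\pm\eta_k$ on $F_k$.

### 5.2. Liquidity Requires a Surplus

The first step uses the familiar link between depth and worst-case loss [Chen and Pennock 2007; Abernethy et al. 2013].

**LEMMA 5.2.** *In an admissible market, $f_2(t)\to\infty$. If liquidity is of order $V^\beta$, then $f_2(t)\ge ct^\beta$ for all large $t$.*

PROOF. We drop the subscript 2. Suppose that $a,T>0$ satisfy
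$$\big(\mathbf p(t\mathbf u+a\mathbf y^\pm)-\mathbf p(t\mathbf u)\big)\cdot\mathbf y^\pm\le\eta/4\qquad\text{for both signs and all }t\in[T/2,T].$$
By Liquidity Adaptation, this holds for any fixed $a$ once $T$ is large. With liquidity of order $V^\beta$, it holds for large $T$ with $a=cT^\beta$.

Consider any $t\in[T/2,T]$ with $f'(t)\le\eta$. The cheaper bet $\mathbf y$ at $t\mathbf u$ has price at most $(h+\eta)/2$. After $a$ units are bought, its price is at most $h/2+3\eta/4<\operatorname{hi}(\mathbf y)$. By Equation 3, these units cost at most $a(h/2+3\eta/4)$. They raise the largest payout by $a(h/2+\eta)$, so Bounded Loss gives
$$f(t)\ge\eta a/4-L.$$

If such $t$ exist, this bound holds at their supremum by continuity, and $f$ increases from there to $T$. If none exist, then $f(T)\ge\eta T/2-L$. In either case $f(T)\ge\eta\min\{a/4,T/2\}-L$. $\square$

No Arbitrage gives $f_{k+1}\ge f_k$, so $f_n\to\infty$ too. Under unrestricted information incorporation, $f_n$ is convex, and so $s(t\mathbf 1)$ is eventually bounded away from zero. This recovers the impossibility of Abernethy et al. [2014] in our setting. The next two lemmas identify what survives under Property 5.

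### 5.3. A Surplus Requires a Markup

Assume that information loss is $O(V^{-\delta})$ with $\delta\in[0,1)$. If $\mathbf 0\preceq\mathbf r\preceq\mathbf 1$, No Arbitrage for the bundle $\mathbf 1-\mathbf r$ gives $\mathbf p\cdot\mathbf r\le\operatorname{hi}(\mathbf r)+s$ at every state. We integrate this along rays outside a bounded set. On that set, $C$ is bounded by monotonicity. We obtain a constant $K_0$ with
$$C(\mathbf z)\le\operatorname{hi}(\mathbf z)+K_0(1+\|\mathbf z\|)^{1-\delta}\qquad\text{for all }\mathbf z\succeq\mathbf 0. \tag{12}$$

**LEMMA 5.3.** *Under the assumptions of Theorem 5.1, whenever $f_k(t)$ exceeds a suitable constant,*
$$tf_k'(t)\ge c\,f_k(t)\qquad\text{and}\qquad tf_k'(t)\ge\tfrac12f_k(t)-Kf_k(t)^{1-\delta}.$$

PROOF. We drop the subscript $k$ and write $f=f(t)$. Define $a$ by
$$2\eta a+K_0(1+a)^{1-\delta}=f. \tag{13}$$
For large $f$ there is a unique solution, and $a\ge1$. Equation 12 gives $f\le K_0(1+t)^{1-\delta}$, so $a\le t$.

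Let $\mathbf y$ be the more expensive of the two bets at $t\mathbf u$, so that its price is at least $(h+f'(t))/2$. The state $t\mathbf u$ can be reached from $a\mathbf y$ by purchasing $\mathbf r=t\mathbf u-a\mathbf y\succeq\mathbf 0$. By Equations 12 and 13,
$$C(t\mathbf u)-C(a\mathbf y)\ge th+f-a(h/2+\eta)-K_0(1+a)^{1-\delta}=(t-a/2)h+\eta a.$$
Evaluating $\mathbf r$ at a point of $F$ where $\mathbf y$ pays $h/2-\eta$ shows that $\operatorname{hi}(\mathbf r)$ has the same lower bound. Equation 3 therefore yields
$$(t-a/2)\big(h+f'(t)\big)\ \ge\ \mathbf p(t\mathbf u)\cdot\mathbf r\ \ge\ (t-a/2)h+\eta a.$$
Thus $f'(t)>0$ and $tf'(t)\ge\eta a$.

Since $a\ge1$, Equation 13 gives $f\le2(\eta+K_0)a$, which proves the first claim. It also gives $1+a\le f/\eta$, so $\eta a\ge f/2-(K_0/2)(f/\eta)^{1-\delta}$. This proves the second. $\square$

### 5.4. Passing to a Larger Face

When $\mathbf u_k$ carries a markup, a slightly tilted bundle is also priced above its largest payoff. Property 5 keeps its price at or above that payoff however much of it is bought. We choose the tilt so that this purchase ends on the ray through $\mathbf u_{k+1}$.

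**LEMMA 5.4.** *In an admissible market, let $2\le k<n$ and $t>0$. If $f_k'(t)>0$ and $T\ge t+t/f_k'(t)$, then*
$$f_{k+1}(T)\ge f_k(t)+\kappa_kt,\qquad\text{where }\kappa_k=\max_{\boldsymbol\mu\in F_{k+1}}\boldsymbol\mu\cdot\mathbf x_k-\operatorname{lo}(\mathbf x_k)>0.$$

PROOF. Let $\mathbf p=\mathbf p(t\mathbf u_k)$ and
$$\mathbf r=T\mathbf u_{k+1}-t\mathbf u_k=(T-t)\mathbf u_{k+1}+t\mathbf x_k\succeq\mathbf 0.$$
No Arbitrage gives $\mathbf p\cdot\mathbf x_k\ge\operatorname{lo}(\mathbf x_k)\ge0$, and hence $\mathbf p\cdot\mathbf u_{k+1}\ge h_{k+1}+f_k'(t)$. It follows that
$$\mathbf p\cdot\mathbf r\ge(T-t)\big(h_{k+1}+f_k'(t)\big)\ge(T-t)h_{k+1}+t\ge\operatorname{hi}(\mathbf r).$$
By Equation 2, purchasing $\mathbf r$ at $t\mathbf u_k$ costs at least $\operatorname{hi}(\mathbf r)$. Maximizing the payoff of $\mathbf r$ over $F_{k+1}$ gives
$$\operatorname{hi}(\mathbf r)\ge(T-t)h_{k+1}+t\big(\operatorname{lo}(\mathbf x_k)+\kappa_k\big)=Th_{k+1}-th_k+\kappa_kt.$$
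Adding $C(t\mathbf u_k)=th_k+f_k(t)$ proves the lemma. $\square$

PROOF OF THEOREM 5.1. Put $\nu_2=2$ in case (a) and $\nu_2=1/(1-\beta)\in(1,\infty]$ in case (b). Let $\nu_k=\nu_2+k-2$. We prove by induction on $k$ that, for all large $t$,
$$f_k(t)\ge c\,t^{1-1/\nu_k}\qquad\text{and}\qquad f_k'(t)\ge c\,t^{-1/\nu_k}. \tag{14}$$
By Lemma 5.3, the first inequality implies the second, with a smaller constant.

For $k=2$, case (b) is Lemma 5.2. In case (a), Lemma 5.2 shows that Lemma 5.3 applies to $f_2$ at all large $t$. With $K$ as in that lemma, let $\psi=f_2^{\,\delta}-2K$. Then
$$t\psi'=\delta f_2^{\,\delta-1}\,tf_2'\ge\delta\big(f_2^{\,\delta}/2-K\big)=\delta\psi/2.$$
So $\psi(t)\,t^{-\delta/2}$ is eventually positive and nondecreasing, which gives $f_2(t)\ge c\sqrt t$.

Now assume Equation 14 for some $k<n$. For large $t$, Lemma 5.4 applies with $T=t+t^{1+1/\nu_k}/c$, and every large $T$ has this form. It gives
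$$f_{k+1}(T)\ge\kappa_kt\ge c'\,T^{1/(1+1/\nu_k)}=c'\,T^{1-1/\nu_{k+1}}$$
for some $c'>0$. This completes the induction. The theorem is the second inequality of Equation 14 at $k=n$. $\square$

### 5.5. The Size of the Belief Set

Theorem 5.1 concerns a single ray, and $s$ only bounds the size of the belief set from above. In complete markets, we can show that the belief set itself is large wherever it contains a belief bounded away from the boundary.

**COROLLARY 5.5.** *Consider a complete market satisfying the assumptions of Theorem 5.1(a) or (b), and let $\alpha$ be $1/n$ or $1/\nu$ respectively. For every $\theta>0$ there is $c>0$ such that the following holds at all states $\mathbf q$ of sufficiently large volume. If $B(\mathbf q)$ contains a belief $\mathbf b\succeq\theta\mathbf 1$, then $B(\mathbf q)$ has 1-norm diameter at least $cV^{-\alpha}$.*

PROOF. Write $\mathbf p=\mathbf p(\mathbf q)$, $s=s(\mathbf q)$, and $\sigma=\min\{s,\theta\}$. Choose $\mathbf p'$ with $\mathbf b\preceq\mathbf p'\preceq\mathbf p$ and $\mathbf 1\cdot\mathbf p'=1+\sigma$. Both $\mathbf p'-\sigma\mathbf e_1$ and $\mathbf p'-\sigma\mathbf e_2$ lie in $B(\mathbf q)$, so its diameter is at least $2\sigma$. It remains to bound $s$ from below, and we may assume $s<\theta/2$.

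Let $T=\max_jq_j$ and $t=\min_jq_j$, and choose distinct coordinates $i,j$ with $q_i=t$ and $q_j=T$. Monotonicity and Bounded Loss give $C(\mathbf q)-t\ge\max\{f_n(t),\,T-t-L\}$. Use Equation 14 if $t\ge T/2$, and the second term otherwise. For large $T$, this gives $C(\mathbf q)-t\ge cT^{1-\alpha}$. Every $C(\mathbf q)-q_k$ is at least $-L$, so
$$C(\mathbf q)-\mathbf b\cdot\mathbf q\ge\theta c\,T^{1-\alpha}-L. \tag{15}$$

Next let $a=1+sT/\theta$, which is at most $T$ when $T\ge2$. Put $\mathbf z=\min\{a,t\}\mathbf e_i$ and $\mathbf r=\mathbf q-\mathbf z$. Then $r_j=T$ and $r_i\le T-a$, so
$$\mathbf p\cdot\mathbf r\le\mathbf b\cdot\mathbf r+sT\le T-\theta a+sT<T=\operatorname{hi}(\mathbf r).$$
By Equation 3, $C(\mathbf q)-C(\mathbf z)\le\mathbf p\cdot\mathbf r\le\mathbf b\cdot\mathbf q+sT$. Equation 12 then gives $C(\mathbf q)-\mathbf b\cdot\mathbf q\le K(1+sT)$, with $K$ depending on $\theta$. Since $\alpha<1$, comparison with Equation 15 yields $s\ge cT^{-\alpha}$ for large $T$. $\square$

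## 6. CONCLUSION

In path-independent, buy-only markets with finitely many outcomes, information loss can vanish once information incorporation is waived for purchases that cannot be profitable. The rest of the axiom then determines the rate. The best information loss has order $V^{-1/n}$. Liquidity up to order $\sqrt V$ comes at no cost in this rate, and faster growth costs exactly the amount given by Theorem 3.2.

Three questions remain. First, our constants depend on the belief polytope, and it would be useful to know the best trade-off at a given finite volume and subsidy. Second, the cost function is a one-dimensional root computation in complete markets, but in general it involves an integral over $\mathbb M$ and a sum over its vertices. We do not know which combinatorial markets admit the optimal rates with efficient pricing. Third, the lower bounds compare different routes to the same state, so they leave open the rates available without path independence.
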